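# Efficient Estimation in Nonparametric Proportional Hazards Models With Unrestricted Covariate and Censoring Distributions

Claude

*Autonomous unpublished manuscript*

For the model $\lambda(t|x)=\exp\{\psi(x)\}\lambda_0(t)$ with a scalar covariate, Chen, Guo, Sun and Wang (2010) estimated smooth linear functionals of $\psi$ efficiently, under smoothness and positivity conditions on the design and the censoring. We assume that censoring is conditionally independent, that the cumulative baseline hazard is continuous, that failures can be observed, and that $\psi$ lies in a known Hilbert space satisfying a sup-norm entropy condition. We construct one estimator of $\psi$ that is efficient for every continuous linear functional with a finite information bound. The remaining functionals have no regular estimator. Under a normalization of $\psi$ that cannot be dispensed with, the same holds for the baseline hazard on the whole time axis. On $[0,1]^d$, a single estimator covers all smoothness levels $s>d/2$, while for $s<d/2$ every estimator fails to be root-$n$ consistent at some law with a finite bound. Partially linear additive models with bounded covariates are also covered.

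KEY WORDS: Breslow estimator; Cox model; Information bound; Pairwise partial likelihood; Semiparametric efficiency.

## 1. INTRODUCTION

The proportional hazards model of Cox (1972) separates the effect of covariates on a failure time from the effect of time itself. When no parametric form for the covariate effect is available, the conditional hazard of a survival time $T$ given $X=x$ is written as
$$\lambda(t|x)=\exp\{\psi(x)\}\lambda_0(t),\tag{1}$$
with both $\psi$ and $\lambda_0$ unknown. Local partial likelihood estimators of $\psi$ were studied by Tibshirani and Hastie (1987), Fan, Gijbels and King (1997), and Chen and Zhou (2007).

Chen, Guo, Sun and Wang (2010), hereafter CGSW, introduced a kernel estimator based on the global partial likelihood. Their Theorem 3 states that substituting it into $\int\phi\psi$ gives an efficient estimator when $\int\phi=0$. In that theorem $X$ is scalar and its density is bounded away from zero. Two continuous derivatives in $x$ are required of $\psi$, of $\phi$, of the density, and of the conditional probability of being at risk. Follow-up must also end at a finite time at which censoring has an atom. CGSW suggested that this last restriction might be unnecessary, and conjectured an extension to partially linear additive models.

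The global approach was later carried to varying coefficient models (Chen, Lin and Zhou, 2012) and additive models (Lin, He and Huang, 2016). Huang (1999) and Zhong, Mueller and Wang (2022) proved efficiency for a linear component using splines and neural networks, respectively. Ghosal, Meng and Li (2026) treat pointwise inference on a multivariate $\psi$ under uniform positivity conditions. To our knowledge, the existing efficiency theorems for these models retain positivity at a terminal time and need a smooth least favorable direction. That direction depends on the covariate and censoring distributions, about which (1) says nothing.

For linear functionals of a conditional mean, Hirshberg and Wager (2021) showed that weights balancing a function class make such smoothness unnecessary. See also Hirshberg, Maleki and Zubizarreta (2019) and, for counterfactual survival curves, Pham et al. (2023). Two obstacles arise in model (1). Weights that balance the partial likelihood depend on the risk sets, so one cannot condition on them as on a regression design. In addition, the model is nonlinear in $\psi$, and the quadratic remainder must be controlled against a direction that is only square integrable.

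We deal with both obstacles by combining the global partial likelihood with comparisons within pairs of subjects. Our assumptions are conditionally independent censoring, a continuous cumulative baseline hazard, a positive probability of observing a failure, and membership of $\psi$ in a Hilbert space satisfying (2) below. The resulting estimator, which is not the kernel estimator of CGSW, is efficient for all continuous linear functionals that admit a regular estimator.

For example, let $X$ have density $f$ on $[0,1]^d$, let $p(x)$ be the conditional probability of an observed failure, and let $\psi$ have unknown smoothness $s>d/2$. For integrable $\phi$ with $\int\phi=0$, the other conditions of CGSW are replaced by the single necessary and sufficient condition
$$\int\frac{\phi^2(x)}{f(x)p(x)}\,dx<\infty .$$
The exponent $d/2$ cannot be lowered.

Section 2 constructs the estimator, and Section 3 gives the efficiency theorems. Section 4 treats multivariate and additive models and states the lower bound. Section 5 notes the limitations. The proofs are in the Appendix.

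## 2. PAIRWISE AND GLOBAL PARTIAL LIKELIHOOD

Let $X$ take values in an arbitrary measurable space and let $C$ be the censoring time. The data are $n$ independent copies of $(X,\tilde T,\delta)$, where $\tilde T=\min(T,C)$ and $\delta=1\{T\le C\}$. Write $\Lambda_0$ for the cumulative baseline hazard, and put
$$N_i(t)=\delta_i1\{\tilde T_i\le t\},\qquad Y_i(t)=1\{\tilde T_i\ge t\},\qquad dM_i=dN_i-Y_ie^{\psi(X_i)}d\Lambda_0 .$$
Time integrals extend over $[0,\infty)$ unless limits are shown.

Let $\mathcal H$ be a separable Hilbert space of measurable functions of $x$. Suppose that the sup-norm covering numbers $\mathcal N(\varepsilon)$ of its unit ball satisfy
$$\int_0^1\varepsilon\log\mathcal N(\varepsilon)\,d\varepsilon<\infty.\tag{2}$$
Scale the norm $\|\cdot\|$ so that $\|h\|_\infty\le\|h\|$. Then $h(x)=\langle K_x,h\rangle$ for some $K_x\in\mathcal H$ with $\|K_x\|\le1$. We identify continuous linear functionals with elements of $\mathcal H$.

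Divide the sample into three folds of $m=2\lfloor n/6\rfloor$ subjects. Divide each of the first two folds into $m/2$ disjoint pairs. Marking the second member of a pair by a prime, set
$$W=\delta1\{\tilde T\le\tilde T'\},\qquad \Delta=W+\delta'1\{\tilde T'\le\tilde T\},$$
$$Dh=h(X)-h(X'),\qquad Z=\Delta(K_X-K_{X'}).$$
With $P(t|x)=P(\tilde T\ge t|X=x)$, we have
$$E(W|X,X')=e^{\psi(X)}\int P(t|X)P(t|X')\,d\Lambda_0(t).\tag{3}$$
Let $G(y)=e^y/(1+e^y)$ and $\xi(\eta)=W-\Delta G(D\eta)$. By (3) and symmetry,
$$E\{\xi(\psi)\,|\,X,X',\Delta\}=0.\tag{4}$$
This is the logistic structure of the paired partial likelihood (Holt and Prentice, 1974). It discards information, but it provides a design on which we may condition.

On the third fold, let $\bar N=m^{-1}\sum_iN_i$ and
$$S(t;\eta)=\frac1m\sum_iY_i(t)e^{\eta(X_i)},\qquad 
\mathbb P_{t,\eta}h=\frac{\sum_iY_i(t)e^{\eta(X_i)}h(X_i)}{mS(t;\eta)}.$$
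Ratios are set to zero when the risk set is empty. The score $U(\eta)$ and information $\mathcal I(\eta)$ of the global partial likelihood are defined by
$$\langle U(\eta),h\rangle=\frac1m\sum_i\int\{h(X_i)-\mathbb P_{t,\eta}h\}\,dN_i(t),$$
$$\langle v,\mathcal I(\eta)h\rangle=\int\{\mathbb P_{t,\eta}(vh)-\mathbb P_{t,\eta}v\,\mathbb P_{t,\eta}h\}\,d\bar N(t).$$

**Step 1 (initial estimate, first fold).** For $k\ge1$, let $\mathcal V_k$ be a minimal sup-norm $2^{-k-3}$-net of $\{v:\|v\|\le1/2\}$. Let $\mathcal A_k$ consist of the sets $\{Dv>3\cdot2^{-k-2}\}$, $v\in\mathcal V_k$. Write $j\in A$ when the covariates of pair $j$ lie in $A$, and put $n_A=\sum_{j\in A}\Delta_j$. Define
$$L(\eta)=\sum_{k\ge1}8^{-k}\max_{A\in\mathcal A_k}\Big\{\Big|\sum_{j\in A}\xi_j(\eta)\Big|-2^{-k}n_A\Big\}_+.$$
Let $\check\psi$ be the first element of a fixed dense sequence in $\mathcal H$ at which the continuous function $L(\eta)+\|\eta\|^2$ is within $1/m$ of its infimum.

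**Step 2 (pairwise correction, second fold).** With $V=\sum_jG'((D\check\psi)_j)\,Z_j\otimes Z_j$, set
$$\psi^*=\check\psi+(V+1)^{-1}\sum_j\xi_j(\check\psi)Z_j.\tag{5}$$

**Step 3 (global correction, third fold).** With $\gamma=m^{-1/8}$ and $\hat{\mathcal I}=\mathcal I(\check\psi)$, set
$$\tilde\psi=\psi^*+(\hat{\mathcal I}+\gamma)^{-1}\{U(\check\psi)-\hat{\mathcal I}(\psi^*-\check\psi)\},\tag{6}$$
$$d\tilde\Lambda(t)=\{1-\mathbb P_{t,\check\psi}(\tilde\psi-\check\psi)\}\frac{d\bar N(t)}{S(t;\check\psi)}.\tag{7}$$

The estimators $\hat\psi$ and $\hat\Lambda_0$ are the averages of $\tilde\psi$ and $\tilde\Lambda$ over the three cyclic orderings of the folds.

**Remark 1.** Step 1 is a multiscale form of the minimum distance idea of Yatracos (1985). Step 2 adapts the minimax linear correction of Hirshberg and Wager (2021) to (4). Step 3 is a Newton step shrunk toward $\psi^*$, and (7) is a linearized Breslow estimator. Step 3 supplies the efficient influence function, while Step 2 removes the bias caused by the shrinkage. The rotation of folds follows Schick (1986) and Newey and Robins (2018).

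## 3. ASYMPTOTIC THEORY

Conditions (C1)–(C3) are listed in the Appendix. Condition (C1) specifies the model, with conditionally independent censoring, continuous $\Lambda_0$ and $P(\delta=1)>0$. Condition (C2) says that $\psi\in\mathcal H$ and that (2) holds. Condition (C3), used only for the baseline, says that the constant 1 cannot be approximated by elements of $\mathcal H$ in mean square among the observed failures.

Let $\nu$ be the sub-probability law of $(X,\tilde T)$ on $\{\delta=1\}$, and let $\mu$ be its $X$-marginal. Its time marginal is $s_0\,d\Lambda_0$, where $s_0(t)=E\{Y(t)e^{\psi(X)}\}$. Write $\|\cdot\|_\nu$ for the norm of $L_2(\nu)$. With $0/0=0$, put
$$\bar h(t)=E\{Y(t)e^{\psi(X)}h(X)\}/s_0(t),\qquad h^\circ(x,t)=h(x)-\bar h(t).$$

For a continuous linear functional $\rho$ on $\mathcal H$ and a $\Lambda_0$-integrable function $b$, consider
$$\theta=\rho(\psi)+\int b\,d\Lambda_0,\qquad \hat\theta=\rho(\hat\psi)+\int b\,d\hat\Lambda_0 .$$
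For $h\in\mathcal H$ and bounded $a$, the submodel $(\psi+\epsilon h,\ e^{\epsilon a}d\Lambda_0)$ has score $\int\{h(X)+a(t)\}dM(t)$. An estimator is called regular if its root-$n$ error has the same limit law along all these submodels when $\epsilon=O(n^{-1/2})$. The decomposition $h+a=h^\circ+(a+\bar h)$ is orthogonal in $L_2(\nu)$, so the information bound is
$$\sigma^2(\rho,b)=\sup_{h,a}\frac{\{\rho(h)+\int ab\,d\Lambda_0\}^2}{\|h+a\|_\nu^2}
=\sup_h\frac{\{\rho(h)-\int b\bar h\,d\Lambda_0\}^2}{\|h^\circ\|_\nu^2}+\int\frac{b^2}{s_0}\,d\Lambda_0.\tag{8}$$

When (8) is finite, the closure of $\{h^\circ:h\in\mathcal H\}$ in $L_2(\nu)$ contains a unique $g$ with $\int gh^\circ d\nu=\rho(h)-\int b\bar h\,d\Lambda_0$ for all $h$. The function $F=g+b/s_0$ then satisfies
$$\int F(h+a)\,d\nu=\rho(h)+\int ab\,d\Lambda_0,\qquad \|F\|_\nu^2=\sigma^2(\rho,b).\tag{9}$$

To estimate the variance, define $\hat\ell\in\mathcal H$ by $\langle\hat\ell,h\rangle=\int b\,\mathbb P_{t,\check\psi}h\,d\bar N/S(t;\check\psi)$, and put
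$$\hat w=(\hat{\mathcal I}+\gamma)^{-1}(\rho-\hat\ell),\qquad 
\tilde\sigma^2=\langle\hat w,\hat{\mathcal I}\hat w\rangle+\int\frac{b^2\,d\bar N}{S^2(t;\check\psi)}.$$
Let $\hat\sigma^2$ be the average of $\tilde\sigma^2$ over the three orderings.

**Theorem 1.** *Assume (C1) and (C2). Let $\rho$ be any continuous linear functional on $\mathcal H$, and let $b=0$.*

*(i) If $\sigma^2=\sigma^2(\rho,b)$ is finite, then*
$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\int F(X_i,t)\,dM_i(t)+o_p(1)\ \xrightarrow{\mathcal L}\ N(0,\sigma^2).\tag{10}$$
*The estimator $\hat\theta$ is regular and semiparametrically efficient, and $\hat\sigma^2\to\sigma^2$ in probability.*

*(ii) If $\sigma^2=\infty$, then $\theta$ has no regular estimator.*

Part (ii) is an instance of a general principle (van der Vaart, 1991). It shows that the class of functionals in part (i) cannot be enlarged. Note that $\hat\psi$ does not depend on $\rho$.

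**Theorem 2.** *Under (C1)–(C3), both parts of Theorem 1 hold for every $\rho$ and every $\Lambda_0$-integrable $b$. Moreover, $\sigma^2(0,b)<\infty$ if and only if $\int b^2s_0^{-1}d\Lambda_0<\infty$. In particular, $\hat\Lambda_0(t)$ is efficient whenever $\int_0^ts_0^{-1}d\Lambda_0<\infty$.*

*If (C1) and (C2) hold but (C3) fails, then $\sigma^2(0,b)=\infty$ whenever $\int b\,d\Lambda_0\ne0$.*

**Remark 2.** The scale of $\Lambda_0$ depends on how $\psi$ is normalized. For a continuous covariate, the constraint $\psi(0)=0$ used by CGSW violates (C3), because smooth functions vanishing at 0 can approximate 1. Their Theorem 4 on $\Lambda_0(t)$ therefore needs another normalization, such as the one in Example 1 below.

**Remark 3.** The proofs use only two properties of Step 1:
$$\|\check\psi\|=O_p(1),\qquad \inf_c\|\check\psi-\psi-c\|_{L_4(\mu)}=o_p(n^{-1/4}).\tag{11}$$
Any first-fold estimator satisfying (11) can be substituted.

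## 4. APPLICATIONS

**Example 1:** *A multivariate covariate effect.*

Let $X$ have density $f$ on $[0,1]^d$ and let $p(x)=P(\delta=1|X=x)$. Write $H^s$ and $C^s$ for the Sobolev and Hölder spaces on the cube. Recall that $C^s\subset H^{s'}$ when $s'<s$.

**Corollary 1.** *There is a space $\mathcal H$, depending only on $d$, that satisfies (2) and contains every $H^s$ with $s>d/2$. Construct $\hat\psi$ with this space. Assume (C1) and $\psi\in H^s$ for some $s>d/2$. Let $\phi$ be integrable with $\int\phi=0$. If*
$$\int\phi^2/(fp)<\infty,\tag{12}$$
*then $\int\phi\hat\psi$ is efficient for $\int\phi\psi$. Otherwise no regular estimator exists.*

Under the conditions of CGSW, the limiting variance equals theirs. If $fp$ is bounded away from zero, every square integrable contrast satisfies (12), including the difference between the averages of $\psi$ over two sets. In general, $f$ and $p$ may be discontinuous and may vanish.

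For the baseline, choose $\phi_0$ satisfying (12) with $\int\phi_0=1$. Normalize $\psi$ by $\int\phi_0\psi=0$ and use the corresponding subspace of $\mathcal H$. The map $h\mapsto\int\phi_0h$ is continuous on $L_2(\mu)$, so (C3) holds and Theorem 2 applies.

The next result shows that a finite bound is no longer sufficient below $d/2$.

**Theorem 3.** *Let $0<s<d/2$, and let $\phi\not\equiv0$ be continuous on $[0,1]^d$ with $\int\phi=0$. For every sequence of estimators $\hat\theta_n$ there is a fixed law satisfying (C1), with $\Lambda_0(t)=t$, $\psi\in C^s$, $1/2\le f\le3/2$ and $p\ge1/8$, under which $\sqrt n(\hat\theta_n-\int\phi\psi)$ is not bounded in probability.*

**Example 2:** *The partially linear additive model.*

Let $\psi(z,x)=\beta^\top z+\sum_{j=1}^k\psi_j(x_j)$, where $(z,x)$ lies in a unit cube of fixed dimension and $\int_0^1\psi_j=0$. Take for $\mathcal H$ the direct sum of a Euclidean space and $k$ copies of the mean-zero subspace of the space in Corollary 1 with $d=1$.

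**Corollary 2.** *Assume (C1) and $\psi_j\in H^s$ for all $j$ and some $s>1/2$. The plug-in estimators of $\beta_l$ and of $\int\phi\psi_j$, for integrable $\phi$, are efficient whenever their information bounds are finite. For $\beta_l$, the bound is finite exactly when $z_l$ lies outside the closed span in $L_2(\mu)$ of the constants, the other coordinates of $z$, and the additive functions in $\mathcal H$.*

This gives, for the present estimator, the efficiency statements that CGSW conjectured for this model. The covariates need not have a joint density.

## 5. CONCLUDING REMARKS

Under (C1) and (C2), the design and the censoring determine which linear functionals of $\psi$ have a finite information bound. They place no further obstacle in the way of attaining it.

The results are asymptotic statements for a fixed law and a fixed functional. They require a bounded $\psi$ and time-independent covariates, and they do not decide the boundary case $s=d/2$. Steps 2 and 3 reduce to finite linear systems, but we have no fast algorithm for Step 1. The estimator (7) need not be monotone in finite samples. We have not determined whether the kernel estimator of CGSW itself remains efficient without the terminal atom.

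## APPENDIX: PROOFS

### A.1. Regularity conditions and lemmas

(C1) $P(T>t|X)=\exp\{-e^{\psi(X)}\Lambda_0(t)\}$, where $\Lambda_0$ is finite and continuous on $[0,\infty)$ with $\Lambda_0(0)=0$. Given $X$, the times $T$ and $C$ are independent. Also $\tilde T<\infty$ almost surely and $P(\delta=1)>0$.

(C2) $\psi\in\mathcal H$, where $\mathcal H$ is as in Section 2 and satisfies (2).

(C3) The constant function 1 is not in the closure of $\mathcal H$ in $L_2(\mu)$.

Conditions (C1) and (C2) are in force in Sections A.1 and A.2. The symbol $\lesssim$ denotes an inequality up to a constant that does not depend on $m$. Let $Q$ be the sub-probability law of $(X,X')$ on $\{\Delta=1\}$, which is symmetric. Put $\Sigma=E(Z\otimes Z)$, so that $\langle h,\Sigma h\rangle=Q(Dh)^2$. Put $H_k=\log(1+|\mathcal V_k|)$. By (2), $\sum_k4^{-k}H_k<\infty$.

We use two elementary facts. If $Ee^{a\zeta_l}\le1$ for $l=1,\dots,J$ and some $a>0$, Jensen's inequality gives
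$$E\max_l(\zeta_l)_+\le a^{-1}\log(1+J).\tag{A.1}$$
For $0\le y\le1$ and $q\in\{2,4\}$,
$$y^q\le2^q\sum_{k\ge1}2^{-kq}1\{y>2^{-k}\},\qquad \sum_{k\ge1}2^{-kq}1\{y>2^{-k-1}\}\lesssim y^q.\tag{A.2}$$

The first lemma takes the place of the usual positivity assumptions.

**Lemma 1.** There is a probability measure $\pi$ such that, for $h\in\mathcal H$ and $q\in\{2,4\}$,
$$\mu|h-\pi h|^q\lesssim Q|Dh|^q\lesssim\inf_c\mu|h-c|^q,\qquad 
Q(Dh)^2\lesssim\|h^\circ\|_\nu^2\le\inf_c\mu(h-c)^2 .$$
Under (C3), also $\mu|h|^q\lesssim Q|Dh|^q$.

*Proof.* Let $t_0$ be a median of the nonzero atomless measure $s_0d\Lambda_0$. Then $\Lambda_0(t_0)>0$ and $P(\tilde T\ge t_0)>0$. Let $\pi$ be the law of $X$ given $\tilde T\ge t_0$.

Both $1\{t\le t_0\}$ and $P(C\ge t|x)$ are nonincreasing in $t$. Chebyshev's association inequality and the boundedness of $\psi$ give
$$P(\delta=1,T\le t_0|x)\ge P(T\le t_0|x)P(\delta=1|x)\gtrsim P(\delta=1|x).$$
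The event $\{\delta=1,\ T\le t_0\le\tilde T'\}$ implies $\Delta=1$. Hence $Q\gtrsim\mu\otimes\pi$, and Jensen's inequality proves the first bound. By (3) and symmetry, both marginals of $Q$ are at most a multiple of $\mu$, which proves the second.

Since $s_0$ and $\psi$ are bounded,
$$\|h^\circ\|_\nu^2=\frac12\int s_0^{-1}E\{Y(t)Y'(t)e^{\psi(X)+\psi(X')}(Dh)^2\}\,d\Lambda_0\gtrsim E\{W(Dh)^2\}=\tfrac12Q(Dh)^2.$$
The upper bound on $\|h^\circ\|_\nu$ holds because $\bar h$ is the projection of $h$ on the functions of time.

Under (C3), let $d_0>0$ be the $L_2(\mu)$ distance from 1 to $\mathcal H$. Then $|\pi h|\,d_0\le\|h-\pi h\|_{L_2(\mu)}\le\|h-\pi h\|_{L_q(\mu)}$. The last claim follows from the triangle inequality. ∎

From now on, $u=\check\psi-\psi$.

**Lemma 2.** With probability tending to one, $\|\check\psi\|\le R:=\|\psi\|+1$. Moreover, $mQ(Du)^4=o_p(1)$.

*Proof.* By (4) and Hoeffding's lemma, for $A\in\mathcal A_k$,
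$$E\exp\Big[2^{3-k}\Big\{\pm\sum_{j\in A}\xi_j(\psi)-2^{-k}n_A\Big\}\Big]\le1.$$
By (A.1), the $k$th term of $L(\psi)$ has mean at most $4^{-k}H_k$, for every $m$. For fixed $k$, this term is zero with probability tending to one. Indeed, sets with $Q(A)=0$ contribute nothing, and the law of large numbers applies to the finitely many others. Therefore $L(\psi)=o_p(1)$.

The variable $n_A$ is binomial with mean $mQ(A)/2$, so $E\exp\{mQ(A)/4-n_A\}\le1$. The same reasoning gives
$$L':=\sum_k16^{-k}\max_{A\in\mathcal A_k}\{mQ(A)/4-n_A\}_+=o_p(1).$$

By definition, $L(\check\psi)+\|\check\psi\|^2\le L(\psi)+\|\psi\|^2+1/m$. This proves the norm bound and shows that $L(\check\psi)=O_p(1)$.

On the event $\|\check\psi\|\le R$, put $\kappa=G'(2R)$, $\tau=\min\{\kappa/6,1/(4R)\}$ and $v=-\tau u$. Then $\|v\|\le1/2$. For each $k$, a net point close to $v$ provides $A_k\in\mathcal A_k$ with
$$\{Dv>2^{-k}\}\subset A_k\subset\{Dv>2^{-k-1}\}.$$
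For $j\in A_k$, the mean value theorem gives $\xi_j(\check\psi)-\xi_j(\psi)\ge3\cdot2^{-k}\Delta_j$. Summing over $j\in A_k$ and then over $k$ with weights $8^{-k}$, we obtain $\sum_k16^{-k}n_{A_k}\le L(\check\psi)+L(\psi)$. By (A.2) and the symmetry of $Q$,
$$\tau^4mQ(Du)^4\le32\sum_k16^{-k}mQ(A_k)\le128\{L'+L(\check\psi)+L(\psi)\}.\tag{A.3}$$
In particular, $\langle u,\Sigma u\rangle=o_p(1)$.

It remains to show that $L(\check\psi)=o_p(1)$. Let $\psi_\perp$ be the projection of $\psi$ on the closure of the range of $\Sigma$. Since $\psi-\psi_\perp\in\ker\Sigma$, we have $L(\psi_\perp)=L(\psi)$ almost surely. Thus
$$L(\check\psi)\le L(\psi)+m^{-1}+\|\psi_\perp\|^2-\|\check\psi\|^2\le o_p(1)-2\langle\psi_\perp,u\rangle.$$
For any fixed $h$,
$$|\langle\psi_\perp,u\rangle|\le2R\|\psi_\perp-\Sigma h\|+\langle h,\Sigma h\rangle^{1/2}\langle u,\Sigma u\rangle^{1/2}.$$
The first term can be made arbitrarily small, and the second is $o_p(1)$. The result now follows from (A.3). ∎

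By Lemma 1, Lemma 2 yields (11), and (11) in turn yields $mQ(Du)^4=o_p(1)$. Since the folds are independent, it suffices to prove the remaining assertions for an arbitrary nonrandom sequence $\check\psi$ with bounded norm and $mQ(Du)^4\to0$. We adopt this convention.

To treat the two theorems together, put $h^c=h-\pi h$ in the setting of Theorem 1, and $h^c=h$ in the setting (C1)–(C3) of Theorem 2. In particular, $h^c=h$ whenever $b\ne0$. In both settings,
$$\mu(h^c)^2\lesssim\langle h,\Sigma h\rangle,\qquad \mu(u^c)^4=o(m^{-1}).\tag{A.4}$$
Let $K_x^c$ represent $h\mapsto h^c(x)$, so that $\|K_x^c\|\le2$. Define
$$|r|_*^2=\langle r,(m\Sigma+1)^{-1}r\rangle=\sup_{h\ne0}\frac{\langle r,h\rangle^2}{\langle h,(m\Sigma+1)h\rangle}.$$

**Lemma 3.** Uniformly over nonrandom $r\in\mathcal H$, $E|\langle r,\psi^*-\psi\rangle|\lesssim|r|_*$.

*Proof.* Put $v=(V+1)^{-1}r$ and $\vartheta=\langle r,v\rangle$. The weights in $V$ are bounded below, so
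$$\|v\|^2+\sum_j\langle Z_j,v\rangle^2\lesssim\vartheta.$$
Expanding $G$ about $(D\check\psi)_j$ in (5) gives
$$\langle r,\psi^*-\psi\rangle=\langle v,u\rangle+\sum_j\xi_j(\psi)\langle Z_j,v\rangle+O\Big(\sum_j|\langle Z_j,v\rangle|\langle Z_j,u\rangle^2\Big).$$
The element $v$ depends only on the variables $(X_j,X_j',\Delta_j)$. By (4), the middle term has second moment $\lesssim E\vartheta$. The Cauchy–Schwarz inequality bounds the other two terms, and hence
$$E|\langle r,\psi^*-\psi\rangle|\lesssim(E\vartheta)^{1/2}\big[\|u\|+1+\{mQ(Du)^4\}^{1/2}\big].$$

For any numbers $\alpha_j$,
$$\vartheta=\Big\langle r-\sum_j\alpha_jZ_j,v\Big\rangle+\sum_j\alpha_j\langle Z_j,v\rangle,$$
and so $\vartheta\lesssim\|r-\sum_j\alpha_jZ_j\|^2+\sum_j\alpha_j^2$. Take $\alpha_j=\langle y,Z_j\rangle$ with $y=(m\Sigma/2+1)^{-1}r$. Then $r-\sum_j\alpha_jZ_j$ has mean $y$. Independence and $\|Z_j\|\le2$ give
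$$E\vartheta\lesssim\|y\|^2+m\langle y,\Sigma y\rangle\lesssim|r|_*^2.\qquad∎$$

On the third fold, define a random measure $\hat\nu$ of mass at most one by
$$\int\Phi\,d\hat\nu=\int\mathbb P_{t,\psi}\Phi(\cdot,t)\,d\bar N(t).$$
The compensator of $\bar N$ is $\int S(t;\psi)d\Lambda_0$. Standard counting process calculus (Fleming and Harrington, 1991) gives
$$E\hat\nu=\nu,\qquad mE\Big\{\frac1m\sum_i\int\Phi(X_i,t)\,dM_i\Big\}^2=E\|\Phi\|_{\hat\nu}^2\tag{A.5}$$
for predictable $\Phi$ for which the right side is finite. Put
$$\hat{\mathcal T}\Phi=\int\Phi K_x^c\,d\hat\nu,\qquad \mathcal T\Phi=\int\Phi K_x^c\,d\nu.$$

**Lemma 4.** (i) For nonrandom $\Phi\in L_2(\nu)$, $mE\|(\hat{\mathcal T}-\mathcal T)\Phi\|^2\le16\|\Phi\|_\nu^2$. If $\Phi$ is fixed, then $mE|(\hat{\mathcal T}-\mathcal T)\Phi|_*^2\to0$.

(ii) Simultaneously for all $\Phi$, $|\hat{\mathcal T}\Phi|_*\le O_p(m^{-1/2})\|\Phi\|_{\hat\nu}$.

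*Proof.* (i) For scalar $\varphi\in L_2(\nu)$,
$$\int\varphi\,d(\hat\nu-\nu)=\Big\{\frac1m\sum_i\int\varphi\,dN_i-\int\varphi\,d\nu\Big\}-\frac1m\sum_i\int(\varphi-\mathbb P_{t,\psi}\varphi)\,dM_i.$$
Each of the two terms has second moment at most $\|\varphi\|_\nu^2/m$. Hence
$$mE\Big\{\int\varphi\,d(\hat\nu-\nu)\Big\}^2\le4\|\varphi\|_\nu^2.\tag{A.6}$$
Applying (A.6) to the coordinates of $\Phi K_x^c$ proves the first claim. Applying it to those of $\Phi(m\Sigma+1)^{-1/2}K_x^c$ bounds the second quantity by $4\int\Phi^2|K_x^c|_*^2\,d\nu$.

As $m\to\infty$, $|K_x^c|_*^2$ decreases to $\sum_le_l^c(x)^2$, where $(e_l)$ is an orthonormal basis of $\ker\Sigma$. By (A.4), this limit vanishes $\mu$-almost everywhere. Dominated convergence completes the proof of (i).

(ii) For a measurable set $B$ of covariate values, put
$$J(B)=m\int1_B\,d\hat\nu,\qquad J'(B)=\sum_i\delta_i1_B(X_i),\qquad \zeta(t)=\mathbb P_{t,\psi}1_B.$$
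We have
$$\mathbb P_{t,\psi}\exp(\zeta/2-1_B)=e^{\zeta/2}\{1-(1-e^{-1})\zeta\}\le1$$
whenever the risk set is nonempty. Therefore the bounded process $\exp[\sum_i\int_0^t\{\zeta/2-1_B(X_i)\}dN_i]$ is a supermartingale, and $Ee^{J(B)/2-J'(B)}\le1$. Since $J'(B)$ is binomial, $Ee^{J'(B)}\le e^{2m\mu(B)}$. The Cauchy–Schwarz inequality gives $E\exp\{J(B)/4-m\mu(B)\}\le1$.

Let $\mathcal B_k$ consist of the sets $\{|v^c|>3\cdot2^{-k-2}\}$, $v\in\mathcal V_k$. By (A.1),
$$L'':=\sum_k4^{-k}\max_{B\in\mathcal B_k}\{J(B)-4m\mu(B)\}_+$$
has mean at most $4\sum_k4^{-k}H_k$.

If $\|h\|=1/2$, some member of $\mathcal B_k$ lies between $\{|h^c|>2^{-k}\}$ and $\{|h^c|>2^{-k-1}\}$. By (A.2) and (A.4),
$$m\|h^c\|_{\hat\nu}^2\lesssim L''+m\mu(h^c)^2\lesssim(1+L'')\langle h,(m\Sigma+1)h\rangle.$$
The inequality between the outer terms extends to all $h$ by homogeneity. Since $\langle\hat{\mathcal T}\Phi,h\rangle=\int\Phi h^c\,d\hat\nu$, (ii) follows. ∎

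Let $\omega(x,t)=e^{u(x)}/\mathbb P_{t,\psi}e^u$ be the density of $\mathbb P_{t,\check\psi}$ with respect to $\mathbb P_{t,\psi}$. It is bounded away from zero and infinity. Define
$$F_{h,b}=h^\circ+b/s_0,\qquad \hat F_{h,b}=\omega\{h-\mathbb P_{t,\check\psi}h+b/S(t;\check\psi)\}.$$
These functions are linear in $(h,b)$, and
$$\hat{\mathcal T}\hat F_{h,b}=\hat{\mathcal I}h+\hat\ell.\tag{A.7}$$

**Lemma 5.** If $\int b^2s_0^{-1}d\Lambda_0<\infty$, then
$$E\|\omega-1\|_{\hat\nu}^2+E\sup_{\|h\|\le1}\|\hat F_{h,0}-F_{h,0}\|_{\hat\nu}^2\lesssim m^{-1/2},$$
$$E\|\hat F_{0,b}-F_{0,b}\|_{\hat\nu}^2\to0,\qquad E\int|\hat F_{0,b}-F_{0,b}|\,d\hat\nu\lesssim m^{-1/4}.$$
These statements hold in particular when $\check\psi=\psi$.

*Proof.* We have $|\omega-1|\lesssim|u^c|+\mathbb P_{t,\psi}|u^c|$. The bound on $\omega-1$ follows from (A.4) and (A.5).

For $\|h\|\le1$,
$$|\hat F_{h,0}-F_{h,0}|\le2|\omega-1|+\mathbb P_{t,\psi}|\omega-1|+d(t),$$
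where $d(t)=\sup_{\|h\|\le1}|\mathbb P_{t,\psi}h-\bar h(t)|\le2$. The product $S(t;\psi)d(t)$ is the norm of an average of independent centered elements of $\mathcal H$, each with second moment $\lesssim s_0(t)$. Thus
$$E\int d^2(t)\,d\bar N(t)\le2\int E\{S(t;\psi)d(t)\}\,d\Lambda_0\lesssim m^{-1/2}\int s_0^{1/2}\,d\Lambda_0.$$
The last integral is finite because $s_0\lesssim\exp(-e^{-\|\psi\|}\Lambda_0)$. This proves the first display.

For $s_0(t)>0$, put $\Xi=S(t;\psi)/s_0(t)$. Then $E\Xi=1$ and $\operatorname{var}\Xi\lesssim(ms_0)^{-1}$. Also $\Xi\gtrsim(ms_0)^{-1}$ whenever $\Xi>0$. Consequently
$$\varepsilon_m(t):=E\{(1-\Xi)^2/\Xi;\ \Xi>0\}$$
is bounded uniformly in $m$ and $t$. For fixed $t$,
$$\varepsilon_m(t)\lesssim\operatorname{var}\Xi+mP(\Xi<1/2)\to0$$
by Hoeffding's inequality. Dominated convergence gives
$$E\int\Big(\frac b{S(t;\psi)}-\frac b{s_0}\Big)^2d\bar N=\int\frac{b^2}{s_0}\varepsilon_m\,d\Lambda_0\to0.$$
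Next, $E|1-\Xi|\lesssim\min\{1,(ms_0)^{-1/2}\}\le(ms_0)^{-1/4}$. Therefore
$$E\int\Big|\frac b{S(t;\psi)}-\frac b{s_0}\Big|\,d\bar N\lesssim m^{-1/4}\Big(\int\frac{b^2}{s_0}d\Lambda_0\Big)^{1/2}\Big(\int s_0^{1/2}d\Lambda_0\Big)^{1/2}.$$

Finally, with the bounded function $\omega'=e^u/(\mathbb P_{t,\psi}e^u)^2$,
$$\hat F_{0,b}-F_{0,b}=\omega'\{b/S(t;\psi)-b/s_0\}+(\omega'-1)b/s_0.$$
The first term has just been treated. If $b\neq0$, then $u=u^c$, and $E\|\omega'-1\|_{\hat\nu}^2\lesssim m^{-1/2}$ as before. The $L_1$ bound for the second term follows from the Cauchy–Schwarz inequality. Its expected squared $L_2(\hat\nu)$ norm is, for every $c>0$,
$$\lesssim c^2m^{-1/2}+\int(b/s_0)^21\{|b/s_0|>c\}\,d\nu,$$
and so tends to zero. ∎

### A.2. Proof of Theorems 1 and 2

Suppose first that $\sigma^2<\infty$. Fix one ordering of the folds and put $\tilde\theta=\rho(\tilde\psi)+\int b\,d\tilde\Lambda$.

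*Step (i). Convergence of the weights.*

Let $w$ minimize $\|g-h^\circ\|_\nu^2+\gamma\|h\|^2$ over $\mathcal H$. The minimum tends to zero, because $g$ is a limit of functions $h^\circ$ and $\gamma\to0$. Hence
$$\|F_{w,b}-F\|_\nu\to0,\qquad\|w\|=o(m^{1/16}).\tag{A.8}$$
By (9), $\mathcal TF=\rho$. Since $g-w^\circ$ is orthogonal to the functions of time, the normal equation for $w$ is $\gamma w=\rho-\mathcal TF_{w,b}$. Together with (A.7), this gives
$$(\hat{\mathcal I}+\gamma)(\hat w-w)=(\mathcal T-\hat{\mathcal T})F_{w,b}-\hat{\mathcal T}(\hat F_{w,b}-F_{w,b}).$$
We have $\|\hat{\mathcal T}\Phi\|\le2\int|\Phi|\,d\hat\nu$. By Lemmas 4(i) and 5, the right side has norm $O_p\{m^{-1/4}(1+\|w\|)\}$. As $\hat{\mathcal I}$ is nonnegative,
$$\|\hat w-w\|=O_p(m^{1/8-1/4+1/16})=o_p(1).\tag{A.9}$$
By (A.5), (A.8), (A.9) and Lemma 5,
$$\|\hat F_{\hat w,b}-F\|_{\hat\nu}\lesssim\|\hat w-w\|+\|\hat F_{w,b}-F_{w,b}\|_{\hat\nu}+\|F_{w,b}-F\|_{\hat\nu}=o_p(1).\tag{A.10}$$

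Direct calculation gives $\tilde\sigma^2=\int\hat F_{\hat w,b}^2\,\omega^{-1}d\hat\nu$. By (A.10), this equals $\int F^2\omega^{-1}d\hat\nu+o_p(1)$. If $F$ is bounded, the last integral converges to $\|F\|_\nu^2$ by (A.6) and Lemma 5. Truncation and (A.5) extend this to general $F$. Thus $\tilde\sigma^2\to\sigma^2$ in probability.

*Step (ii). The shrinkage term.*

By (A.7),
$$\gamma\hat w=\rho-\hat{\mathcal T}\hat F_{\hat w,b}=(\mathcal T-\hat{\mathcal T})F-\hat{\mathcal T}(\hat F_{\hat w,b}-F).$$
Lemma 4 and (A.10) give $|\gamma\hat w|_*=o_p(m^{-1/2})$. The element $\hat w$ does not involve the second fold, and $\psi^*$ does not involve the third. Applying Lemma 3 conditionally on the third fold yields
$$\gamma\langle\hat w,\psi^*-\psi\rangle=o_p(m^{-1/2}).\tag{A.11}$$

*Step (iii). The quadratic terms.*

From (6),
$$(\hat{\mathcal I}+\gamma)(\tilde\psi-\psi)=U(\check\psi)+\hat{\mathcal I}u+\gamma(\psi^*-\psi).$$
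Combining this with (7), we obtain the identity
$$\tilde\theta-\theta=\langle\hat w,U(\check\psi)+\hat{\mathcal I}u\rangle+\gamma\langle\hat w,\psi^*-\psi\rangle+\int b\,\frac{1+\mathbb P_{t,\check\psi}u}{S(t;\check\psi)}\,d\bar N-\int b\,d\Lambda_0.\tag{A.12}$$

At a failure time, write $\mathbb P=\mathbb P_{t,\check\psi}$, $w_1=\hat w-\mathbb P\hat w$ and $u_1=u-\mathbb Pu$. Since $u$ is bounded, Taylor's formula gives
$$\mathbb P_{t,\psi}\hat w-\mathbb P\hat w=\frac{\mathbb P(w_1e^{-u_1})}{\mathbb Pe^{-u_1}}=-\mathbb P(w_1u_1)+O\{(\mathbb Pw_1^2)^{1/2}(\mathbb Pu_1^4)^{1/2}\},$$
$$\frac1{S(t;\psi)}=\frac1{S(t;\check\psi)\,\mathbb Pe^{-u}}=\frac{1+\mathbb Pu+O(\mathbb Pu^2)}{S(t;\check\psi)}.$$
Here $\mathbb Pu_1^4\lesssim\mathbb P_{t,\psi}(u^c)^4$. The second expansion is needed only when $b\neq0$, in which case $u=u^c$.

Integrate the first expansion against $d\bar N$ and the second against $b\,d\bar N$. By the Cauchy–Schwarz inequality, both remainders are
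$$\lesssim\tilde\sigma\Big\{\int(u^c)^4d\hat\nu\Big\}^{1/2}=o_p(m^{-1/2}),$$
using (A.4) and (A.5). Thus (A.11) and (A.12) give
$$\tilde\theta-\theta=\langle\hat w,U(\psi)\rangle+\int\frac{b\,d\bar N}{S(t;\psi)}-\int b\,d\Lambda_0+o_p(m^{-1/2}).\tag{A.13}$$

*Step (iv). The linear term.*

By (A.5), $E\|U(\psi)\|^2\le4/m$. In view of (A.9), we may replace $\hat w$ by $w$ in (A.13). The main terms then equal
$$\frac1m\sum_i\int F^\dagger(X_i,t)\,dM_i-\int b\,1\{S(t;\psi)=0\}\,d\Lambda_0,$$
where $F^\dagger=w-\mathbb P_{t,\psi}w+b/S(t;\psi)$ is predictable. Lemma 5 with $\check\psi=\psi$ and (A.8) show that $E\|F^\dagger-F\|_{\hat\nu}^2\to0$. By (A.5), replacing $F^\dagger$ with $F$ changes the sum by $o_p(m^{-1/2})$.

For the remaining integral, put $y(t)=P(\tilde T\ge t)$. Its expected absolute value is at most
$$\int|b|e^{-my}\,d\Lambda_0\le\Big(\int\frac{b^2}{s_0}e^{-my}\,d\Lambda_0\Big)^{1/2}\Big(\int s_0e^{-my}\,d\Lambda_0\Big)^{1/2}.$$
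The first factor tends to zero by dominated convergence, since $b=0$ almost everywhere $[\Lambda_0]$ on $\{s_0=0\}$. The square of the second is $E\{\delta e^{-my(\tilde T)}\}$. This is at most $1/m$, because $P\{y(\tilde T)\le z\}\le z$ for all $z\ge0$. We conclude that
$$\tilde\theta-\theta=\frac1m\sum_i\int F(X_i,t)\,dM_i+o_p(m^{-1/2}),$$
where the sum is over the third fold. Averaging over the three orderings and applying the central limit theorem proves (10).

*Step (v). Efficiency and necessity.*

The function $F$ is an $L_2(\nu)$ limit of functions $h+a$, so $\int F\,dM$ lies in the closed span of the scores. By (9), its covariance with each score is the corresponding derivative of $\theta$. It also has mean zero given $(X,C)$, so it is orthogonal to scores for the law of $(X,C)$. It is therefore the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23).

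Now let $\sigma^2=\infty$. If some direction in (8) has zero denominator and nonzero numerator, then $\theta$ changes to first order along a submodel on which the law of the data is constant. This excludes regularity. Otherwise, the one-dimensional submodels have arbitrarily large finite bounds. By the convolution theorem (van der Vaart, 1998, Theorem 25.20), the limit law of a regular estimator would have a normal factor of arbitrarily large variance. Its characteristic function would vanish away from zero, which is impossible.

Under (C3), Lemma 1 gives
$$\Big|\int b\bar h\,d\Lambda_0\Big|\le\|b/s_0\|_\nu\|h\|_{L_2(\mu)}\lesssim\|b/s_0\|_\nu\|h^\circ\|_\nu.$$
By (8), $\sigma^2(0,b)$ is then finite exactly when $\int b^2s_0^{-1}d\Lambda_0$ is finite. If (C3) fails, take $h_k\to1$ in $L_2(\mu)$ and $a=-1$ in (8). The denominators tend to zero, while the numerators equal $(\int b\,d\Lambda_0)^2$. ∎

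### A.3. Proof of Corollaries 1 and 2

For $s>d/2$, the unit ball of $H^s$ has sup-norm entropy $O(\varepsilon^{-d/s})$ (Birman and Solomjak, 1967). Scale the norm of $H^{d/2+1/j}$ so that it dominates the sup-norm. Let $\mathcal N_j$ be the covering numbers of its unit ball and let $J_j$ be the finite integral in (2). Put $c_j=4^{-j}(1+J_j)^{-1/2}$.

Let $\mathcal H$ be the image of the Hilbert direct sum of these spaces under $(h_j)\mapsto\sum_jc_jh_j$, with the quotient norm. Then
$$\log\mathcal N(\varepsilon)\le\sum_j\log\mathcal N_j(2^{-j}\varepsilon/c_j).$$
The integral in (2) is thus at most $\sum_j4^jc_j^2J_j<\infty$. The space $\mathcal H$ consists of continuous functions and contains each $H^s$ with $s>d/2$. In particular, it contains the polynomials.

By Lemma 1 and $\int\phi=0$, the bound for $\int\phi\psi$ is finite exactly when $|\int\phi h|\lesssim\|h\|_{L_2(\mu)}$ on $\mathcal H$. By density, this is equivalent to the same inequality for all continuous $h$. That holds exactly when $\phi\,dx=\varphi\,d\mu$ for some $\varphi\in L_2(\mu)$. Since $d\mu=fp\,dx$, this is (12). Theorem 1 now gives Corollary 1.

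In Example 2, the decomposition of $\psi$ is unique on the cube, and (2) is preserved under finite sums. The maps $\beta_l$ and $\int\phi\psi_j$ are continuous on the direct sum, so Theorem 1 applies. By Lemma 1, the bound for $\beta_l$ is finite exactly when $|\beta_l(h)|\lesssim\inf_c\|h-c\|_{L_2(\mu)}$ on $\mathcal H$. This is the stated condition on $z_l$. ∎

### A.4. Proof of Theorem 3

We use correlated random perturbations as in Robins et al. (2009), placed at infinitely many scales as in Ritov and Bickel (1990).

Take $\Lambda_0(t)=t$ and $1/2\le e^\psi\le3/2$. Given $X$, let $C$ be exponential with rate $4-e^{\psi(X)}$. Then $\tilde T$ is exponential with rate 4 and independent of $(X,\delta)$, and $p=e^\psi/4\in[1/8,3/8]$.

Choose disjoint cubes $\Omega_1,\Omega_2,\dots$ on which $\phi$ exceeds a common positive constant. Let $B\not\equiv0$ be a smooth function supported in the open unit cube, with $|B|\le1$ and $\int B=0$. Fix $\alpha\in(1,d/(2s))$. For increasing integers $n_l$ to be chosen, put $\epsilon_l=n_l^{-1/2}\log n_l$, and divide $\Omega_l$ into $k_l=\lceil n_l^{\alpha/d}\rceil^d$ congruent cells. Let $B_j$ be $B$ translated and dilated to cell $j$.

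Take independent fair signs $\varsigma_j$ and fair bits $\iota_l\in\{0,1\}$. On a cell $j$ of $\Omega_l$, set
$$f=1+\varsigma_jB_j/2,\qquad e^\psi=1+\iota_l\epsilon_l(\varsigma_jB_j-B_j^2/2).$$
Elsewhere set $f=1$ and $\psi=0$. Choose $n_l$ so large that the following hold for all signs, with a constant $c>0$ that does not depend on $l$:

(a) $\epsilon_l\le1/3$ and $|\Omega_l|\log n_l\ge l$.

(b) The $C^s$ norm of $\psi1_{\Omega_l}$ is at most $2^{-l}$.

(c) When $\iota_l=1$, $\int_{\Omega_l}\phi\psi\le-2c\,\epsilon_l|\Omega_l|$.

Condition (b) is attainable because $\epsilon_lk_l^{s/d}\to0$ as $n_l\to\infty$. Condition (c) follows from $\log(1+x)\le x$, $\int B_j=0$ and the uniform continuity of $\phi$. Every choice of signs and bits now gives a law of the kind stated in the theorem.

With $n_l$ observations, consider testing $\iota_l=0$ against $\iota_l=1$. Reveal all parameters belonging to the other cubes, and the signs of those cells of $\Omega_l$ that contain at least two covariates. The joint law of the covariates and the revealed variables does not depend on $\iota_l$. Given them, the $\delta_i$ are independent.

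If $X_i$ is alone in cell $j$ of $\Omega_l$, the conditional mean of $\varsigma_j$ is $B_j(X_i)/2$. Hence $\delta_i$ has conditional mean $1/4$ under both hypotheses. If $X_i$ shares a cell of $\Omega_l$, the two conditional means differ by $O(\epsilon_l)$, and the expected number of such subjects is at most $n_l^2/k_l$. The Kullback–Leibler divergence between the hypotheses is therefore
$$\lesssim\epsilon_l^2n_l^2/k_l\le n_l^{1-\alpha}\log^2n_l\to0.$$

By Pinsker's inequality, every test has average error at least $1/2-o(1)$. Apply this to the test that decides $\iota_l=1$ when $\hat\theta_{n_l}-\int_{\Omega_l^c}\phi\psi<-c\,\epsilon_l|\Omega_l|$. By (a) and (c), the average over signs and bits of
$$P\Big\{\sqrt{n_l}\,\Big|\hat\theta_{n_l}-\int\phi\psi\Big|\ge cl\Big\}$$
is at least $1/2-o(1)$. By the reverse Fatou lemma, there is a fixed choice of all signs and bits for which the upper limit of these probabilities is at least $1/2$. ∎
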